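\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\title{A first moment proof of the weak approximation of $U$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Nasari's approximation of a $U$-statistic process by a
Wiener process, for kernels of any order whose projection is in the domain of
attraction of the normal law. A symmetry argument bounds the largest projection
error in terms of the first moments of the individual errors, and these are
estimated by dominated convergence. Neither martingale theory nor a decomposition
into canonical kernels is needed. The kernel is required to have a moment of order
$\frac43$, with no logarithmic factor.
\end{abstract}

\section{Introduction}

Miller and Sen \cite{mil} proved a functional central limit theorem for
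$U$-statistics with a square integrable kernel $h$. Nasari \cite{nas}, building on
the work of Cs\"org\H{o}, Szyszkowicz and Wang \cite{csw03,csw08}, extended it to
kernels with $\E(|h|^{4/3}\log|h|)<\infty$ whose projection is in the domain of
attraction of the normal law. The difficulty is to show that the $U$-statistic is
close to its projection for all sample sizes $k\le n$ simultaneously. In
\cite{nas} the kernel is first truncated at a level depending on $n$, and three
maxima are then estimated separately. We proceed in the opposite order. One first
moment inequality, applied to the untruncated error, disposes of the maximum. What
is left is an estimate for a single sample size, where the truncation takes one
line. Both steps are proved from scratch, in about a page, and the logarithm does
not arise. The tools are classical, and the contribution is this shorter route
through them. Remarks 4 and 5 give their sources and compare the route with the
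existing ones.

\section{Main results and Background}

Throughout, $X_1,X_2,\ldots$ are i.i.d.\ real random variables and
$h:\mathbb{R}^m\to\mathbb{R}$, $m\ge1$, is a symmetric Borel function. Inside
expectations, probabilities and $L^p$ norms $\|\cdot\|_p$, a kernel written without
arguments is evaluated at $(X_1,\ldots,X_m)$. We assume $\E|h|<\infty$ and put
$\theta=\E h$. Let $C(k,m)$ be the family of $m$-element subsets of
$\{1,\ldots,k\}$, and write $X_I=(X_i)_{i\in I}$. Hoeffding's \cite{hof}
$U$-statistic is
$$U_k=\binom km^{-1}\sum_{I\in C(k,m)}h(X_I),\qquad k\ge m .$$
We also set
$$\tilde h_1(x)=\E h(x,X_2,\ldots,X_m)-\theta,\qquad
S_k=\sum_{i=1}^k\tilde h_1(X_i),\qquad V_n^2=\sum_{i=1}^n\tilde h_1^2(X_i).$$

\noindent\textbf{Definition.} We write $\tilde h_1(X_1)\in DAN$ (domain of
attraction of the normal law) when $(S_n-a_n)/B_n\to_d N(0,1)$ for some constants
$a_n$ and $B_n>0$.

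\medskip
\noindent\textbf{Remark 1.} Since $\E\tilde h_1(X_1)=0$, one may then take $a_n=0$
and $B_n=\sqrt n\,\ell(n)$, where $\ell$ is slowly varying and
$\ell^2(n)\to\E\tilde h_1^2(X_1)\in(0,\infty]$ (cf.\ \cite[Section XVII.5]{fel}).
We fix this choice. In particular $\sqrt n=O(B_n)$, and for each $\delta\in(0,1)$
we have $\ell(k)/\ell(n)\to1$ uniformly in $\delta n\le k\le n$.

\medskip
With $[\,\cdot\,]$ the integer part, the process to be approximated is
$$Z_n(t)=\begin{cases}0,&0\le t<m/n,\\[1mm]
\dfrac{[nt]}{m}\,(U_{[nt]}-\theta),& m/n\le t\le1.\end{cases}$$
Its pseudo-self-normalized version $Z_n/V_n$, taken to be $0$ if $V_n=0$, is the
process $\frac{[nt]}mU^*_{[nt]}$ of \cite{nas}. Below, $W$ always denotes a
standard Wiener process and $\rho$ the uniform metric on $D[0,1]$.

\medskip
\noindent\textbf{Theorem 1.} {\itshape Suppose that
\begin{itemize}
\item[\rm(a)] $\E|h|^{4/3}<\infty$ and $\tilde h_1(X_1)\in DAN$.
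\end{itemize}
Then the following hold as $n\to\infty$:
\begin{itemize}
\item[\rm(b)] $Z_n(t_0)/V_n\to_d N(0,t_0)$ for each $t_0\in(0,1]$;
\item[\rm(c)] $Z_n/V_n\to_d W$ on $(D[0,1],\rho)$;
\item[\rm(d)] the sequence $X_1,X_2,\ldots$ and a process $\{W(s),\,s\ge0\}$ can be
realized on one probability space in such a way that
$$\sup_{0\le t\le1}\left|\frac{Z_n(t)}{V_n}-\frac{W(nt)}{\sqrt n}\right|=o_P(1).$$
\end{itemize}}

\noindent\textbf{Remark 2.} As in \cite{nas}, (c) means that
$g(Z_n/V_n)\to_d g(W)$ whenever $g:D[0,1]\to\mathbb{R}$ is measurable for the
$\sigma$-field generated by the coordinates and is $\rho$-continuous at almost
every Wiener path. Taking $g(x)=x(t_0)$ gives (b). Moreover, (d) implies (c) by the
following standard argument. Given $\epsilon>0$, let $G_\delta$ be the open subset
of $C[0,1]$ consisting of those $x$ for which $g$ oscillates by more than
$\epsilon$ on $\{y\in D[0,1]:\rho(x,y)<\delta\}$. Since $W_n=W(n\,\cdot)/\sqrt n$
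is a Wiener process,
$$\PP\big(|g(Z_n/V_n)-g(W_n)|>\epsilon\big)\le
\PP\big(\rho(Z_n/V_n,W_n)\ge\delta\big)+\PP(W_1\in G_\delta).$$
Now let $n\to\infty$ and then $\delta\downarrow0$.

\medskip
The same conclusions hold with deterministic norming.

\medskip
\noindent\textbf{Theorem 2.} {\itshape Under {\rm(a)}, statements {\rm(b)},
{\rm(c)} and {\rm(d)} of Theorem 1 remain true with $B_n$ in place of $V_n$.}

\medskip
Besides Remark 1 and Skorokhod's representation theorem, we use two classical
facts on sums of i.i.d.\ variables. The first is Raikov's theorem (cf.\
\cite{ggm}). The second is Skorokhod's form of Donsker's theorem \cite{sko} (cf.\
\cite[Chapter 16]{kal}).

\medskip
\noindent\textbf{Theorem A.} {\itshape If $\tilde h_1(X_1)\in DAN$, then
\begin{itemize}
\item[\rm(i)] $V_n/B_n\to_P1$;
\item[\rm(ii)] $S_{[n\,\cdot]}/B_n\to_d W$ in $D[0,1]$ with the Skorokhod topology.
\end{itemize}}

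For (d) we need (ii) in the form of a coupling.

\medskip
\noindent\textbf{Lemma.} {\itshape If $\tilde h_1(X_1)\in DAN$, then
$X_1,X_2,\ldots$ and $W$ can be realized on one probability space in such a way
that}
$$D_n:=\sup_{0\le s\le n}\left|\frac{S_{[s]}}{B_n}-\frac{W(s)}{\sqrt n}\right|
=o_P(1).$$

This is a known result on partial sums (cf.\ \cite{csw03}), and \cite{nas} quotes
it without proof. So as not to rely on the lemmas of \cite{nas}, we derive it from
(ii) after the main argument.

\medskip
\noindent\textbf{Remark 3.} The condition $\E(|h|^{4/3}\log|h|)<\infty$ implies
$\E|h|^{4/3}<\infty$. Hence Theorems 1 and 2 contain the theorems with the same
numbers in \cite{nas}. When $\E h^2<\infty$ and $\E\tilde h_1^2(X_1)>0$, part (c)
of Theorem 2 is the $D[0,1]$ form of the theorem of Miller and Sen \cite{mil}.

\bigskip
\noindent\textbf{Proof of Theorems 1 and 2.} Everything specific to $U$-statistics
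is in the next statement.

\medskip
\noindent\textbf{Theorem 3.} {\itshape If $\E|h|^{4/3}<\infty$, then}
$$\max_{m\le k\le n}\left|\frac km(U_k-\theta)-S_k\right|=o_P(\sqrt n).$$

Grant this for the moment. Since $\max_{k<m}|S_k|$ does not depend on $n$ and
$\sqrt n=O(B_n)$, we get $\sup_t|Z_n(t)-S_{[nt]}|=o_P(B_n)$. Together with the
Lemma, this is (d) of Theorem 2. In particular $\sup_t|Z_n(t)|/B_n=O_P(1)$, so by
(i) we may replace $B_n$ by $V_n$, which gives (d) of Theorem 1. In both theorems,
(c) and (b) follow as in Remark 2. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem 3.} For $m=1$ the maximum is zero, so let
$m\ge2$. For a symmetric integrable kernel $f$, put
$$\psi_f(X_I)=f(X_I)-\sum_{i\in I}\E\big(f(X_I)\mid X_i\big)+(m-1)\E f,$$
$$R_k(f)=\binom km^{-1}\sum_{I\in C(k,m)}\psi_f(X_I).$$
Both are linear in $f$. Write $R_k=R_k(h)$. Each index $i\le k$ belongs to a
fraction $m/k$ of the sets in $C(k,m)$, so
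$$\frac km(U_k-\theta)-S_k=\frac kmR_k .$$
We shall prove that
\begin{equation}\label{max}
\PP\Big(\max_{m\le k\le n}\frac km|R_k|>\lambda\Big)\le
\frac1\lambda\sum_{j=m}^n\E|R_j|,\qquad\lambda>0,
\end{equation}
and that
\begin{equation}\label{mean}
\E|R_k|=o(k^{-1/2}),\qquad k\to\infty .
\end{equation}
By (\ref{mean}), the sum in (\ref{max}) is $o(\sqrt n)$. The theorem then follows
on taking $\lambda=\epsilon\sqrt n$.

\medskip
\noindent\emph{Proof of (\ref{max}).} Let $A_k$ be the event that $k$ is the
largest index in $\{m,\ldots,n\}$ with $\frac km|R_k|>\lambda$. This event is
determined by $R_k,\ldots,R_n$. Hence permuting $X_1,\ldots,X_k$ changes neither
$A_k$ nor the law of the sample. For $m\le j\le k$, the average of $R_j$ over these
$k!$ permutations is $R_k$, so the triangle inequality gives
$$\E\big(|R_k|\mathbf 1_{A_k}\big)\le\E\big(|R_j|\mathbf 1_{A_k}\big).$$
There are $k-m+1\ge k/m$ such values of $j$. Therefore
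$$\lambda\,\PP(A_k)\le\frac km\,\E\big(|R_k|\mathbf 1_{A_k}\big)
\le\sum_{j=m}^n\E\big(|R_j|\mathbf 1_{A_k}\big).$$
The $A_k$ partition the event in (\ref{max}), so summing over $k$ proves
(\ref{max}).

\medskip
\noindent\emph{Proof of (\ref{mean}).} By Jensen's inequality,
$\|\psi_f\|_p\le2m\|f\|_p$ for $p=1,2$. In particular,
\begin{equation}\label{L1}
\|R_k(f)\|_1\le2m\|f\|_1 .
\end{equation}
Now let $\|f\|_2<\infty$. By construction $\E(\psi_f(X_I)\mid X_i)=0$ for every
$i$. Conditioning on $X_{I\cap J}$, we see that $\E(\psi_f(X_I)\psi_f(X_J))=0$
unless $I$ and $J$ share a pair of indices. In every case this expectation is at
most $\|\psi_f\|_2^2$. A given $I$ contains fewer than $m^2$ pairs, and each pair
lies in a fraction $\frac{m(m-1)}{k(k-1)}\le\frac{m^2}{k^2}$ of the sets
$J\in C(k,m)$. Thus $\E R_k(f)^2\le m^4k^{-2}\|\psi_f\|_2^2$, and
\begin{equation}\label{L2}
\|R_k(f)\|_1\le\|R_k(f)\|_2\le\frac{2m^3}{k}\|f\|_2 .
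\end{equation}
Apply (\ref{L2}) to $h\mathbf 1_{(|h|\le k^{3/2})}$ and (\ref{L1}) to
$h\mathbf 1_{(|h|>k^{3/2})}$. This gives
\begin{equation}\label{dom}
\sqrt k\,\E|R_k|\le
2m^3\Big\{\E\Big(\frac{h^2}{k}\mathbf 1_{(|h|\le k^{3/2})}\Big)\Big\}^{1/2}
+2m\,\E\Big(\sqrt k\,|h|\mathbf 1_{(|h|>k^{3/2})}\Big).
\end{equation}
Both integrands are at most $|h|^{4/3}$, and both tend to $0$ pointwise as
$k\to\infty$. Dominated convergence gives (\ref{mean}), and Theorem 3 is proved.
\hfill$\Box$

\bigskip
\noindent\textbf{Proof of the Lemma.} Apply Skorokhod's representation theorem to
(ii), recalling that Skorokhod convergence to a continuous limit is uniform. For
each $N$ we obtain a sample of size $N$ coupled with a Wiener process on $[0,N]$,
such that the corresponding errors $D_N$ tend to $0$ in probability. (The
representation supplies the values $\tilde h_1(X_i)$. The $X_i$ are then drawn from
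their conditional law given these values.)

It remains to make the coupling independent of $N$. Take independent couplings of
this kind for $N=2^j$, $j\ge0$, with partial sums $S^{(j)}$, Wiener processes
$W^{(j)}$ and errors $\Delta_j\to_P0$. Join the samples, and the increments of the
Wiener processes, end to end, so that block $j$ occupies the time interval
$[2^j-1,2^{j+1}-1]$. This defines an i.i.d.\ sequence $X_1,X_2,\ldots$ and a Wiener
process $W$.

Fix $r\ge1$, and define $q=q(n)$ by $2^q\le n<2^{q+1}$. For $q-r\le j\le q$, block
$j$ contributes to $D_n$ at most
$$\sup_{s\le2^j}\left|\frac{S^{(j)}_{[s]}}{B_n}-\frac{W^{(j)}(s)}{\sqrt n}\right|
\le\frac{\ell(2^j)}{\ell(n)}\,\Delta_j+
\left|\frac{\ell(2^j)}{\ell(n)}-1\right|\,
\sup_{s\le2^j}\frac{|W^{(j)}(s)|}{2^{j/2}} .$$
This is $o_P(1)$ by Remark 1, since the law of the last supremum does not depend on
$j$. The earlier blocks lie in $[0,2^{-r}n]$. Hence
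$$D_n\le\sup_{t\le2^{-r}}\frac{|S_{[nt]}|}{B_n}
+\sup_{t\le2^{-r}}\frac{|W(nt)|}{\sqrt n}+o_P(1).$$
By (ii) and scaling, each of these two suprema converges in distribution to
$2^{-r/2}\sup_{t\le1}|W(t)|$. Let $n\to\infty$ and then $r\to\infty$.
\hfill$\Box$

\bigskip
\noindent\textbf{Remark 4.} The ingredients have the following origins. Inequality
(\ref{max}) is a form of Chow's inequality \cite{chow} for the reverse martingale
$R_k$ (cf.\ Berk \cite{berk}), and its proof is the usual stopping argument,
phrased with permutations. An inequality of the same kind, quoted from \cite{boro},
is the main tool of \cite{nas}. The count behind (\ref{L2}) is Hoeffding's
\cite{hof}. The truncation exponent $\frac32$ is that of \cite{csw08} and
\cite{nas}. The sufficiency of $\frac43$ moments for the central limit theorem at a
single sample size is due to Koroljuk and Borovskich (cf.\ \cite{kb}). Coupling
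independent blocks, as in the Lemma, is a standard way to obtain invariance
principles in probability (cf.\ Philipp \cite{phi}).

\medskip
\noindent\textbf{Remark 5.} We know of three earlier routes to Theorem 3 or to
special cases of it.

The closest is that of \cite{nas}. There the kernel is truncated at $n^{3/2}$ for
all $k\le n$, five auxiliary kernels are introduced, and a maximal inequality is
applied three times. One application uses second moments and produces
$\sum_{k\le n}k^{-1}$, which is the source of the logarithm. In our proof the
square root in (\ref{dom}) is taken before summing over $k$. The resulting sum
$\sum_{k\le n}k^{-1/2}$ has exactly the order of the norming, so nothing is lost.

For $m=2$, Cs\"org\H{o}, Szyszkowicz and Wang \cite{csw08} bound the sums
$\binom k2R_k$ under $\frac43$ moments, using truncation and Doob's inequality for
a forward martingale. As \cite{nas} points out, the sums $\binom kmR_k$ need not
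form a martingale when $m>2$. The proof of (\ref{max}) is the same for every $m$.

Finally, one can decompose $R_k$ into canonical $U$-statistics of orders
$c=2,\ldots,m$ and apply to each the Marcinkiewicz type strong law of Gin\'e and
Zinn \cite{gz} (see also \cite[Theorem 2.1]{gir}). That law says that the sum over
$C(k,c)$ of a canonical kernel in $L^p$, $1<p<2$, is $o(k^{c/p})$ almost surely.
With $p=2c/(2c-1)\le\frac43$ it yields $\sqrt k\,R_k\to0$ almost surely, which
implies Theorem 3. So the removal of the logarithm is already implicit in the
literature, and we do not claim it as new. That route, however, leaves the work to
a strong law that is deeper than the statement needed here.

\medskip
\noindent\textbf{Remark 6.} Beyond integrability of $h$, the moment condition was
used only to show that the right side of (\ref{dom}) tends to $0$. For this it is
enough that $\PP(|h|>x)=o(x^{-4/3})$ as $x\to\infty$. Indeed, with $T=k^{3/2}$ we
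then have
$$\E\big(h^2\mathbf 1_{(|h|\le T)}\big)\le2\int_0^Tx\,\PP(|h|>x)\,dx=o(k),$$
$$\E\big(|h|\mathbf 1_{(|h|>T)}\big)=T\,\PP(|h|>T)+\int_T^\infty\PP(|h|>x)\,dx
=o(k^{-1/2}).$$
Thus Theorems 1--3 hold with this weaker tail condition in place of
$\E|h|^{4/3}<\infty$.

\medskip
We close with a kernel that satisfies (a) but not the hypothesis of \cite{nas}.

\medskip
\noindent\textbf{Example.} Let $m\ge2$, and let $X_1$ have density $|x|^{-3}$ on
$|x|\ge1$, a centered version of the law in the example of \cite{nas}. On this set
define
$$u(x)=\mathrm{sgn}(x)\left(\frac{|x|}{1+\log|x|}\right)^{3/2},\qquad
h(x_1,\ldots,x_m)=\sum_{i=1}^mx_i+\prod_{i=1}^mu(x_i).$$
Then $\E|u(X_1)|^{4/3}=2\int_1^\infty x^{-1}(1+\log x)^{-2}dx=2$, and $X_1$ has all
moments of order less than $2$. Hence $\E|h|^{4/3}<\infty$. By symmetry $\theta=0$
and $\tilde h_1(x)=x$. The function $\E(X_1^2\mathbf 1_{(|X_1|\le y)})=2\log y$ is
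slowly varying, so $\tilde h_1(X_1)\in DAN$, with infinite variance.

On the other hand, $\log|u(x)|\sim\frac32\log|x|$ as $|x|\to\infty$, so
$\E(|u(X_1)|^{4/3}\log|u(X_1)|)=\infty$. Since $|u|\ge1$, the same moment is
infinite for the product in $h$, while it is finite for the sum. Therefore
$\E(|h|^{4/3}\log|h|)=\infty$. Theorem 1 nevertheless applies, and gives in
particular
$$\frac{n\,U_n}{m\,\big(\sum_{i=1}^nX_i^2\big)^{1/2}}\longrightarrow_dN(0,1).$$

\end{document}
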